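# From Influence Diagrams to Semidefinite Programs: Polynomial-Time Approximation for Local Diagrams with Any Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time approximation algorithm for influence diagrams with arbitrarily many stages and arbitrary treewidth. It applies when decisions have boundedly many alternatives, each utility term has boundedly many ancestors, and no variable is observed before its parents. This class includes stochastic constraint satisfaction of bounded arity with independent chance variables. With utilities scaled to $[0,1]$, and for any fixed $\varepsilon>0$, the computed strategy earns at least $\alpha\cdot\mathrm{MEU}-\varepsilon$. Here $\alpha$ is the integrality ratio of the basic semidefinite relaxation of the *deterministic* problem with the same family of utility tables. For a finite family, assuming the Unique Games Conjecture, no larger factor is possible unless NP ⊆ BPP.

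## 1 INTRODUCTION

An influence diagram (Howard and Matheson, 1981) describes a decision maker who alternates between observing and acting. Its maximum expected utility, MEU, is an alternating sequence of sums and maxima.

Jensen, Jensen and Dittmer (1994) evaluate this sequence by local computation in a strong junction tree. Since sums and maxima do not commute, the elimination order is constrained, and the cliques can be very large. Pralet et al. (2006) obtain smaller cliques, but the worst case remains exponential. Even with fair coins and utility terms on three variables, MEU is PSPACE-hard to approximate within some constant factor (Condon et al., 1997).

Without chance variables, the limits of approximation are well understood. Raghavendra (2008) and Raghavendra and Steurer (2009) show that one semidefinite program can be rounded up to its integrality ratio, for every family of local utility tables. This ratio is optimal under the Unique Games Conjecture (Khot, 2002), of which OpenAI (2026) has released a proof. With chance variables, the corresponding program has vectors for every node of the decision tree, and so has exponential size.

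Sampling the tree takes time exponential in the number of stages (Kearns et al., 2002; Swamy and Shmoys, 2005). Zhang and Jaillet (2025) avoid this for convex problems that couple consecutive stages, and Cetin et al. (2025) do so for packing linear programs. These results do not cover a semidefiniteness constraint, which couples all stages at once.

We show that, for local diagrams, alternation does not lower the ratio attainable in polynomial time (Theorem 3 and Corollary 1). By local we mean the three conditions in the abstract. The bound on the number of chance ancestors can be replaced by a weaker condition of stability under noise. For example, suppose that each term asks two binary decisions to agree or to disagree, depending on a bounded number of coins. We then obtain $0.878\cdot\mathrm{MEU}$, however the coins and decisions are interleaved.

The main new step is a compilation theorem (Theorem 1). After a small random subset of the chance events is resampled, the second moments of an optimal strategy split approximately into one piece per event. Each piece is chosen with full knowledge of the past, and is a polynomial of constant degree in the future. It therefore fits in a matrix of polynomial size. A constant number of greedy forward sweeps then finds matrices that are almost as good.

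Several tools are borrowed. The rounding is that of Raghavendra and Steurer (2009). The sweeps combine the method of Frank and Wolfe (1956) with the analysis of greedy load balancing by Awerbuch et al. (1995). We evaluate iterates recursively on demand, as Zhang and Jaillet and Cetin et al. do, and we fix the samples in advance, as in Ng and Jordan (2000).

## 2 INFLUENCE DIAGRAMS

A diagram has decisions $D_1,\dots,D_n$ with alternatives $[q]=\{1,\dots,q\}$. It also has chance variables, each with a finite state space and a conditional probability table. As in Jensen et al. (1994), the graph is acyclic, decisions have no parents, and information is described by an order

$$I_0\prec D_1\prec I_1\prec\cdots\prec D_n\prec I_n .$$

The sets $I_j$ partition the chance variables, and those in $I_n$ are not observed before any decision. No decision is an ancestor of a variable that precedes it.

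A *strategy* chooses each decision, possibly at random, from everything that precedes it. The utility is $\sum_e w_e\psi_e$. Each term $\psi_e$ takes values in $[0,1]$, and the weights $w_e\ge0$ sum to 1. The *size* of the diagram is the length of its description, with all tables written out.

We make two restrictions throughout.

* **(R1)** Every chance parent of a variable in $I_j$ belongs to $I_0\cup\dots\cup I_j$.
* **(R2)** Every utility term has at most $k$ decisions among its ancestors.

The ancestors of a term include its own arguments. The numbers $q$ and $k$ are fixed, and constants in $O(\cdot)$ depend only on them.

### 2.1 SOURCES

Number the chance variables $A_1,\dots,A_m$ consistently with both $\prec$ and the graph, as (R1) permits. Give each $A_j$ an independent *source* $\xi_j$, uniform on $[0,1)$. For each configuration of its parents, cut $[0,1)$ into consecutive intervals whose lengths are the conditional probabilities of the states. Let $A_j$ be the state whose interval contains $\xi_j$.

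The term $\psi_e$ becomes a function $\psi_e(x;\xi)$ of the *scenario* $\xi=(\xi_1,\dots,\xi_m)$ and the values $x$ of its decision ancestors. After padding with dummy decisions, these ancestors form a tuple $S_e$ of exactly $k$ distinct decisions. Let $\Gamma$ be a family of tables $[q]^k\to[0,1]$. We speak of a *$\Gamma$-diagram* if (R1) and (R2) hold and $\psi_e(\cdot\,;\xi)\in\Gamma$ for all $e$ and $\xi$.

Put $t(i)=|I_0\cup\dots\cup I_{i-1}|$.

**Lemma 1** *Letting $D_i$ depend on $\xi_1,\dots,\xi_{t(i)}$ does not change MEU. Every such strategy can be executed in the original diagram with the same expected utility.*

*Proof:* The sources and the earlier decisions determine the observations, so seeing the sources is at least as good. Conversely, when $A_j$ is observed, its parents are known by (R1). Hence the interval containing $\xi_j$ is known. Draw a uniform point from this interval and use it in place of $\xi_j$. By induction on $j$, the substitutes, the chance variables and the decisions have the same joint distribution as when the true sources are used. ∎

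### 2.2 SENSITIVITY

Let $0<\rho<1$. Choose $R\subseteq\{1,\dots,m\}$ by including each index independently with probability $\rho$. Let $\xi'$ be an independent scenario, and let $\xi^R$ agree with $\xi'$ on $R$ and with $\xi$ elsewhere. Adapting the noise sensitivity of Benjamini et al. (1999), define

$$\mathrm{ns}(\rho)=\sum_e w_e\;\mathbb E\max_x\big|\psi_e(x;\xi)-\psi_e(x;\xi^R)\big| .$$

If each term has at most $K$ chance ancestors, then $\mathrm{ns}(\rho)\le K\rho$.

Long chains of dependence are also allowed, provided they contract. Suppose the chance variables are binary and have no decision parents. Suppose that changing a parent $B$ changes the conditional probability of $A$ by at most $c_{AB}$, where $\sum_B c_{AB}\le c<1$. The probability $p_A$ that resampling changes $A$ satisfies $p_A\le\rho+\sum_B c_{AB}p_B$, so $p_A\le\rho/(1-c)$ by induction. If each term has at most $K$ chance arguments, then $\mathrm{ns}(\rho)\le K\rho/(1-c)$.

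For computation, we round every source down to a multiple of $1/Q$, where $Q=2^b$. The tables $\psi_e(\cdot\,;\xi)$ change only if some source shares its cell of width $1/Q$ with one of its interval endpoints. This has probability $O(\text{size}/Q)$, and the discarded bits are merely independent coins. Thus expected utilities, MEU and $\mathrm{ns}(\rho)$ all change by $O(\text{size}/Q)$.

Until Section 5.2, we therefore take the sources to be uniform on $\{0,1\}^b$, and we let strategies see them. In expressions that involve a term $e$, the symbol $\mathbb E$ also averages over $e$ with weights $w_e$.

## 3 DECISION MAKING WITH VECTORS

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_*$ for the trace norm.

For $x\in[q]^k$, let $z(x)\in\{0,1\}^{1+kq}$ consist of a 1 followed by the indicators of the events $x_j=a$. For a possibly signed measure $\mu$ on $[q]^k$, put

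$$M(\mu)=\sum_x\mu(x)\,z(x)z(x)^{\mathsf T}.$$

If $\mu$ is a probability distribution, then $M(\mu)$ has trace $\kappa=k+1$.

A *$\Gamma$-instance* is a $\Gamma$-diagram without chance variables. We write $\mathrm{opt}$ for its maximum utility. Its *basic semidefinite relaxation* chooses a vector $v_0$, a vector $v_{i,a}$ for each decision and alternative, and a distribution $\mu_e$ for each term. The Gram matrix of $v_0$ and the $v_{i,a}$ with $i\in S_e$ must equal $M(\mu_e)$. The maximum of $\sum_e w_e\langle\mu_e,\psi_e\rangle$ under these constraints is denoted $\mathrm{sdp}$. The *integrality ratio* is

$$\alpha_\Gamma=\inf\ \mathrm{opt}/\mathrm{sdp},$$

taken over all $\Gamma$-instances with $\mathrm{sdp}>0$. It refers to deterministic problems only.

Now let chance variables be present. Put $\mathcal P=\{0\}\cup\{(i,a):1\le i\le n,\ a\in[q]\}$, with $t(0)=0$ and $t(i,a)=t(i)$. A *vector strategy* assigns to each $p\in\mathcal P$ a vector $v_p(\xi)$ that depends only on $\xi_1,\dots,\xi_{t(p)}$.

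We denote a vector strategy by its Gram matrix $X(\xi)$, and write $X_e(\xi)$ for the block belonging to term $e$. Vector strategies can be added by taking direct sums of vectors. They can also be multiplied by nonnegative numbers.

We replace the constraints by a smooth penalty. Fix a large number $L$, put $r(Z)=(\|Z\|^2+L^{-4})^{1/2}$, and define

$$f_\gamma(Z)=\max_\mu\Big(\langle\mu,\gamma\rangle-L\,r\big(Z-M(\mu)\big)\Big),\qquad F(X)=\mathbb E\,f_{\psi_e(\cdot;\xi)}\big(X_e(\xi)\big). \tag{1}$$

The maximum is over probability distributions. The maximand is jointly concave in $Z$ and $\mu$, so $f_\gamma$ and $F$ are concave.

The gradient of $r$ has norm at most 1 and is $L^2$-Lipschitz. Put

$$h(x)=\int_0^x\min(L^3y,\,2L)\,dy ,$$

and let $g=-L\,\nabla r(Z-M(\mu))$ for a maximizing $\mu$. Then $\|g\|\le L$, and

$$f_\gamma(Z)+\langle g,\Delta\rangle-h(\|\Delta\|)\ \le\ f_\gamma(Z+\Delta)\ \le\ f_\gamma(Z)+\langle g,\Delta\rangle . \tag{2}$$

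The first inequality follows by keeping $\mu$ fixed. It forces every supergradient of $f_\gamma$ at $Z$ to equal $g$, which gives the second.

### 3.1 ROUNDING

The next two lemmas adapt arguments of Raghavendra and Steurer (2009). Their rounding treats each decision separately, so it respects the temporal order.

**Lemma 2** *Suppose vectors and distributions $\mu_e$ for a $\Gamma$-instance are such that the Gram matrix of every term is within $\eta$ of $M(\mu_e)$. Then $\mathrm{sdp}\ge\sum_e w_e\langle\mu_e,\psi_e\rangle-O(\sqrt\eta)$.*

*Proof:* We may assume that $\eta$ is small, that the dimension exceeds $q$, and that every decision occurs in a term. Rescale $v_0$ to unit length.

For each $i$, the Gram matrix $G$ of $v_0,v_{i,1},\dots,v_{i,q}$ is within $O(\eta)$ of the one-variable moment matrix $G'$ of some distribution $p_i$ on $[q]$. Since $\|\sqrt G-\sqrt{G'}\|=O(\sqrt\eta)$, we can move these vectors by $O(\sqrt\eta)$ so that their Gram matrix is $G'$. A rotation through an angle $O(\sqrt\eta)$ returns the first vector to $v_0$. Now $\sum_a v_{i,a}=v_0$ for all $i$.

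Consequently, the table $C_{ij}(a,a')=\langle v_{i,a},v_{j,a'}\rangle-p_i(a)p_j(a')$ has zero row and column sums. The new Gram matrix of term $e$ therefore equals $M(\nu_e)$ for the signed measure

$$\nu_e(x)=\prod_{i\in S_e}p_i(x_i)+q^{2-k}\sum_{\{i,j\}\subseteq S_e}C_{ij}(x_i,x_j).$$

This matrix is within $O(\sqrt\eta)$ of $M(\mu_e)$. As $M$ is a fixed linear map, the matrix also equals $M(\mu_e+\lambda_e)$ for some $\lambda_e$ with entries $O(\sqrt\eta)$. The corner entry shows that $\lambda_e$ has total mass zero.

For a suitable $\theta=O(\sqrt\eta)$, every $(1-\theta)(\mu_e+\lambda_e)+\theta q^{-k}$ is then a probability distribution. Matching vectors are obtained by mixing our Gram matrix, with weight $1-\theta$, and the moment matrix of a uniformly random assignment, with weight $\theta$. This is a feasible solution with the claimed value. ∎

**Lemma 3** *Fix $L$. Given a subroutine that evaluates a vector strategy $X$ for a $\Gamma$-diagram, a randomized polynomial-time algorithm finds a strategy whose expected utility is, on average, at least $\alpha_\Gamma F(X)-O(L^{-1/4})$. The strategy uses the same subroutine.*

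*Proof:* We may assume $F(X)\ge0$. Put $\eta=L^{-1/2}$, and let $\mu_e(\xi)$ be the maximizer in (1). Then $\mathbb E\langle\mu_e,\psi_e\rangle\ge F(X)$ and $\mathbb E\|X_e-M(\mu_e)\|\le1/L$. Hence $\|X_e-M(\mu_e)\|\le\eta$ except with probability $\eta$.

Draw once a matrix with $\lceil\eta^{-3}\rceil$ rows and independent entries $\pm\lceil\eta^{-3}\rceil^{-1/2}$. Multiply every vector by this matrix, and replace the result by the nearest point of a fixed finite $\eta$-net of the ball of radius 2. Also give each decision a random colour out of $\lceil1/\eta\rceil$.

The *label* of $D_i$ in scenario $\xi$ consists of its colour and its $q$ net points. It is known when $D_i$ is made, and the number of possible labels is a constant. The net point of $v_0$ does not depend on $\xi$.

Call $(e,\xi)$ *good* if the decisions in $S_e$ have distinct colours and the Gram matrix of the term's net points is within $C\eta$ of $M(\mu_e)$. Here $C$ is a large constant. The random projection preserves the mean of an inner product of bounded vectors, and gives it variance $O(\eta^3)$. By Chebyshev's inequality, a pair is good with probability $1-O(\eta)$.

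Form a $\Gamma$-instance whose decisions are the labels. For each good pair, it has a term with table $\psi_e(\cdot\,;\xi)$ on the labels of $S_e$. The weights are the probabilities of the pairs, conditional on being good. The net points and the $\mu_e(\xi)$ satisfy the hypothesis of Lemma 2 with $C\eta$ in place of $\eta$.

Every map from labels to $[q]$ is both an assignment for this instance and a strategy for the diagram. Bad pairs contribute nonnegative utility. By the definition of $\alpha_\Gamma$, the best map therefore earns on average at least

$$\alpha_\Gamma\big(\mathbb E\langle\mu_e,\psi_e\rangle-O(\eta)-O(\sqrt\eta)\big).$$

There are constantly many maps. Testing all of them on a sufficiently large constant number of sampled scenarios finds one whose expected shortfall from the best is at most $\eta$. ∎

It remains to find a vector strategy that can be evaluated efficiently and has $F(X)$ nearly as large as MEU.

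## 4 COMPILATION OF STRATEGIES

For $\sigma=(\sigma_1,\dots,\sigma_m)\in(\{0,1\}^b)^m$, let

$$\chi_\sigma(\xi)=\prod_j(-1)^{\sigma_j\cdot\xi_j},\qquad\operatorname{supp}\sigma=\{j:\sigma_j\ne0\}.$$

These characters are an orthonormal basis for the functions of $\xi$.

Fix a degree $d$. For each $\tau\in\{0,\dots,m\}$, let $J_\tau$ be the set of pairs $(p,\sigma)$ such that

$$t(p)\ge\tau,\qquad\operatorname{supp}\sigma\subseteq\{\tau+1,\dots,t(p)\},\qquad|\operatorname{supp}\sigma|\le d .$$

Its cardinality is at most $N=|\mathcal P|(mQ+1)^d$. Let $\varphi_{\tau,p}(\xi)\in\mathbb R^{J_\tau}$ have entry $\chi_\sigma(\xi)$ at each $(p,\sigma)\in J_\tau$, and zeros elsewhere. In particular, it vanishes when $t(p)<\tau$.

A *potential* at $\tau$ is a positive semidefinite matrix $W$ indexed by $J_\tau$, with $\operatorname{tr}W\le|\mathcal P|$. It defines the positive semidefinite matrix

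$$Z^\tau[W](\xi)=\Big(\varphi_{\tau,p}(\xi)^{\mathsf T}\,W\,\varphi_{\tau,p'}(\xi)\Big)_{p,p'\in\mathcal P}.$$

A *layer* is a sequence of potentials $W_0,\dots,W_m$ in which $W_\tau$ is an arbitrary function of $\xi_{\le\tau}=(\xi_1,\dots,\xi_\tau)$. Every layer is a vector strategy, with

$$v_p=\bigoplus_\tau W_\tau^{1/2}\varphi_{\tau,p}\qquad\text{and Gram matrix}\qquad\sum_\tau Z^\tau[W_\tau].$$

Indeed, only summands with $\tau\le t(p)$ are nonzero, and these depend only on $\xi_{\le t(p)}$. Note that no constraint links the potentials at different $\tau$.

**Theorem 1** *For all $\rho$ and $d$, there are a layer with Gram matrix $Y$ and distributions $\mu_e(\xi)$ such that*

$$\mathbb E\langle\mu_e,\psi_e\rangle\ge\mathrm{MEU}-\mathrm{ns}(\rho),\qquad\mathbb E\|Y_e-M(\mu_e)\|_*\le\delta,\qquad\text{where }\delta=2\kappa(1-\rho)^{d/2}.$$

*Proof:* Let $\pi$ be an optimal deterministic strategy. Put $u_0=1$, and let $u_{i,a}(\xi)$ indicate that $\pi$ chooses $D_i=a$. Write $u=(u_p)_{p\in\mathcal P}$, and write $u_e$ for the part belonging to term $e$. Thus $\|u_e\|^2=\kappa$.

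*The distributions.* Let $\mu_e(\xi)$ be the distribution, given $\xi$, of the decisions that $\pi$ makes on $S_e$ in the resampled scenario $\xi^R$. Then

$$M(\mu_e(\xi))=\mathbb E_{R,\xi'}\,u_e(\xi^R)\,u_e(\xi^R)^{\mathsf T}. \tag{3}$$

For each $R$, the scenario $\xi^R$ is uniform. So these decisions earn MEU when scored with the tables of $\xi^R$. Scoring them with the tables of $\xi$ loses at most $\mathrm{ns}(\rho)$. This proves the first inequality.

*Truncation.* Given $R$, define the *marker* of $\sigma$ as the largest element of $R\cap\operatorname{supp}\sigma$, or 0 if this set is empty. Call $\sigma$ *short* if at most $d$ elements of its support exceed its marker.

If $\sigma$ is not short, the $d+1$ largest elements of its support all avoid $R$. For any fixed $\sigma$ this has probability at most $(1-\rho)^d$, however large the support is.

Expand $u=\sum_\sigma\hat u(\sigma)\chi_\sigma$. Let $u^{R,\tau}$ be the part of this sum over the short $\sigma$ with marker $\tau$, and let $u^R=\sum_\tau u^{R,\tau}$. Parseval's identity gives, for each $e$,

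$$\mathbb E_{R,\xi}\|u_e-u^R_e\|^2\le\kappa(1-\rho)^d,\qquad\mathbb E_{R,\xi}\|u^R_e\|^2\le\kappa. \tag{4}$$

Define

$$Y(\xi)=\mathbb E_{R,\xi'}\,u^R(\xi^R)\,u^R(\xi^R)^{\mathsf T}.$$

For any two vectors, $\|xx^{\mathsf T}-yy^{\mathsf T}\|_*\le\|x-y\|(\|x\|+\|y\|)$. Together with (3), (4) and the Cauchy–Schwarz inequality, this proves the second inequality. It remains to show that $Y$ comes from a layer.

*Different markers do not interact.* Let $\sigma$ and $\sigma'$ have markers $\tau<\tau'$. Then $\tau'$ belongs to $R$ and to $\operatorname{supp}\sigma'$, but not to $\operatorname{supp}\sigma$. Averaging over the resampled source $\xi'_{\tau'}$ therefore annihilates $\chi_\sigma(\xi^R)\chi_{\sigma'}(\xi^R)$. Hence, for every $\xi$,

$$Y(\xi)=\sum_{\tau=0}^m\mathbb E_{R,\xi'}\,u^{R,\tau}(\xi^R)\,u^{R,\tau}(\xi^R)^{\mathsf T}. \tag{5}$$

*Each summand comes from a potential.* The characters of $u_p$ are supported in $\{1,\dots,t(p)\}$, so $u_p^{R,\tau}=0$ when $t(p)<\tau$. A short character with marker $\tau$ involves at most $d$ sources after $\tau$, and none of these is resampled. We can therefore write

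$$u_p^{R,\tau}(\xi^R)=\big\langle c_\tau(R,\xi',\xi_{\le\tau}),\ \varphi_{\tau,p}(\xi)\big\rangle\qquad(p\in\mathcal P)$$

for some $c_\tau\in\mathbb R^{J_\tau}$. Put $W^*_\tau=\mathbb E_{R,\xi'}\,c_\tau c_\tau^{\mathsf T}$. This is a positive semidefinite function of $\xi_{\le\tau}$, and the summand in (5) is $Z^\tau[W_\tau^*]$.

By orthonormality of the characters,

$$\operatorname{tr}W^*_\tau=\sum_p\mathbb E\big[u_p^{R,\tau}(\xi^R)^2\ \big|\ \xi_{\le\tau}\big].$$

Fix $R$. For $\tau=0$, each summand is at most 1 by Parseval's identity. For $\tau\ge1$, the function $u_p^{R,\tau}$ vanishes unless $\tau\in R$. In that case, coordinates $\tau,\dots,m$ of $\xi^R$ are uniform given $\xi_{\le\tau}$ and the earlier coordinates of $\xi^R$.

Whether $\sigma$ is short with marker $\tau$ depends only on $\sigma_\tau,\dots,\sigma_m$. So, with the earlier coordinates fixed, $u_p^{R,\tau}$ is an orthogonal projection of a function bounded by 1. Each summand is again at most 1, and $\operatorname{tr}W^*_\tau\le|\mathcal P|$. ∎

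As an example, let $A_1,\dots,A_n$ be fair $\pm1$ coins, with $A_i$ observed just before $D_i$. Reward the equations $D_1=A_1$ and $D_i=D_{i-1}A_i$. The optimal policy $D_i=A_1\cdots A_i$ has degree $i$, and is orthogonal to all polynomials of lower degree. Its marker is the last resampled index $\tau\le i$, typically about $1/\rho$ steps back. The potential at $\tau$ absorbs the first $\tau$ coins, and only the short product $A_{\tau+1}\cdots A_i$ is represented explicitly.

We shall use Theorem 1 through two consequences:

$$F(Y)\ge\mathrm{MEU}-\mathrm{ns}(\rho)-L\delta-1/L,\qquad\mathbb E\,(\operatorname{tr}Y_e-\kappa)_+\le\delta . \tag{6}$$

## 5 USING LAYERS FOR COMPUTATIONS

Choosing the best layer is still a decision problem with $m+1$ stages. However, each potential only adds a positive semidefinite matrix, and this allows a greedy choice.

Let $X$ be a vector strategy, and let $g_e(\xi)$ be the gradient in (2) at $X_e(\xi)$. A *sweep* from $X$ chooses $W_0,\dots,W_m$ in this order. Write

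$$\ell_e^{<\tau}=\sum_{j<\tau}\operatorname{tr}Z_e^j[W_j]$$

for the load that the earlier potentials place on term $e$. Given $\xi_{\le\tau}$, these potentials are known, so the load is an explicit function of the future sources. The sweep chooses $W_\tau$ to maximize, over all potentials $W$ at $\tau$, the concave function

$$G_\tau(W)=\mathbb E\Big[\langle g_e,Z^\tau_e[W]\rangle-2h\big(\ell_e^{<\tau}+\operatorname{tr}Z^\tau_e[W]\big)+2h\big(\ell_e^{<\tau}\big)\ \Big|\ \xi_{\le\tau}\Big].$$

Later potentials play no part in this choice. The *error* of a sweep is $\zeta=\sum_\tau\mathbb E[\max_W G_\tau(W)-G_\tau(W_\tau)]$.

**Lemma 4** *Let $\Delta$ be the Gram matrix of a layer obtained by a sweep from $X$ with error $\zeta$. Let $Y$ be as in Theorem 1. Then, for every $s\in[0,1]$,*

$$F(X+\Delta)\ \ge\ F(X+sY)-3\kappa^2L^3s^2-4Ls\delta-\zeta .$$

*Proof:* We omit the subscript $e$. Put $\ell=\operatorname{tr}\Delta$, $y_\tau=\operatorname{tr}Z^\tau[W_\tau^*]$ and $y=\sum_\tau y_\tau=\operatorname{tr}Y$. All these quantities are nonnegative. The terms involving $h$ telescope, so

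$$\sum_\tau\mathbb E\,G_\tau(W_\tau)=\mathbb E\big[\langle g,\Delta\rangle-2h(\ell)\big].$$

At step $\tau$, the sweep could have chosen $sW_\tau^*$. Since $h$ is convex and $\ell^{<\tau}\le\ell$,

$$h(\ell^{<\tau}+sy_\tau)-h(\ell^{<\tau})\ \le\ h\Big(\ell+s\sum_{j\le\tau}y_j\Big)-h\Big(\ell+s\sum_{j<\tau}y_j\Big).$$

Summing over $\tau$ gives

$$\sum_\tau\mathbb E\,G_\tau(sW^*_\tau)\ \ge\ \mathbb E\big[s\langle g,Y\rangle-2h(\ell+sy)+2h(\ell)\big].$$

Comparing the two sums, we obtain

$$\mathbb E\big[\langle g,\Delta\rangle-h(\ell)\big]\ \ge\ \mathbb E\big[s\langle g,Y\rangle+3h(\ell)-2h(\ell+sy)\big]-\zeta . \tag{7}$$

The derivative $h'$ is $L^3$-Lipschitz and vanishes at 0, so $h'(\ell)^2\le2L^3h(\ell)$. For $x\ge0$, this gives $h'(\ell)x\le\frac12h(\ell)+L^3x^2$, and hence

$$h(\ell+x)\ \le\ h(\ell)+h'(\ell)x+\tfrac12L^3x^2\ \le\ \tfrac32h(\ell)+\tfrac32L^3x^2 .$$

Take $x=s\kappa$ and use $h'\le2L$. Then

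$$3h(\ell)-2h(\ell+sy)\ \ge\ -3\kappa^2L^3s^2-4Ls\,(y-\kappa)_+ ,$$

and $\mathbb E(y-\kappa)_+\le\delta$ by (6).

Finally, $\|\Delta\|\le\ell$, because $\Delta$ is positive semidefinite. By (2), the left side of (7) is at most $F(X+\Delta)-F(X)$, and $s\,\mathbb E\langle g,Y\rangle\ge F(X+sY)-F(X)$. ∎

### 5.1 REPEATED SWEEPS

**Theorem 2** *Fix $L$ and $\rho$. There is a vector strategy $X$, determined by polynomially many random bits, such that on average over these bits*

$$F(X)\ge\mathrm{MEU}-\mathrm{ns}(\rho)-O(1/L).$$

*Each vector $v_p$ can be computed from the bits and $\xi_{\le t(p)}$ in time polynomial in $Q$ and the size of the diagram.*

*Proof:* Choose $d=O(\rho^{-1}\log L)$ so that $\delta\le L^{-2}$. Put $s=L^{-4}$ and $T=\lceil2L^4\ln L\rceil$. Starting from $X^0=0$, define

$$X^{j+1}=(1-s)X^j+\Delta^j ,$$

where $\Delta^j$ comes from a sweep from $(1-s)X^j$. The output is $X^T$.

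*Implementing a sweep.* We maximize $G_\tau$ by $B$ steps of projected stochastic gradient ascent. To sample a gradient, extend $\xi_{\le\tau}$ by random future sources and evaluate $X^j$ on the resulting scenario.

The sampled gradient is $\sum_e w_e\Phi_e(g_e-2h'I)\Phi_e^{\mathsf T}$. Here $h'$ is evaluated at the current load, and the columns of $\Phi_e$ are the vectors $\varphi_{\tau,p}$ of term $e$. These columns have disjoint supports, so $\|\Phi_e\|^2\le N$, and the gradient has norm at most $5LN$. The potentials form a convex set of diameter at most $2N$.

By the standard bound for this method (Nemirovski et al., 2009), the average iterate has expected shortfall $O(LN^2/\sqrt B)$. A polynomial $B$ thus gives a sweep with expected error at most $L^{-5}$.

For each pair $(j,\tau)$, we draw the $B$ samples of the future sources in advance, independently of all other samples. We use the same samples for every value of $\xi_{\le\tau}$. This is valid because the sources are independent, and because $G_\tau$ depends only on samples drawn for earlier pairs. Once all samples are fixed, every $W_\tau$ is a function of $\xi_{\le\tau}$, and every $X^j$ is a vector strategy.

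*Convergence.* By Lemma 4 and the concavity of $F$, on average over the samples,

$$F(X^{j+1})\ \ge\ (1-s)F(X^j)+sF(Y)-O(L^{-5}).$$

Also $F(Y)-F(0)=O(L)$. Hence, on average,

$$F(Y)-F(X^T)\ \le\ (1-s)^T\,O(L)+O(L^{-5}/s)=O(1/L).$$

Now apply (6).

*Cost.* Evaluating $X^{j+1}$ on a scenario, or on a prefix of one, takes at most $(m+1)B+1$ evaluations of $X^j$ and polynomial additional work. The recursion has constant depth $T$, and $N$ is polynomial because $d$ is constant.

Gradients, projections and square roots are needed only to inverse-polynomial accuracy. Each $X^j$ is defined by the potentials actually computed, so these numerical errors only add to the error of a sweep or slightly perturb the final vectors. ∎

### 5.2 THE APPROXIMATION GUARANTEE

**Theorem 3** *Fix $q$, $k$, $\varepsilon>0$ and $0<\rho<1$. There is a randomized polynomial-time algorithm that, given a $\Gamma$-diagram, outputs a strategy that can be executed in polynomial time. With probability at least $2/3$, its expected utility is at least*

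$$\alpha_\Gamma\big(\mathrm{MEU}-\mathrm{ns}(\rho)\big)-\varepsilon .$$

*The algorithm does not depend on $\Gamma$.*

*Proof:* Take $Q=\Theta(\text{size}/\varepsilon)$ and $L=\Theta(\varepsilon^{-4})$, with sufficiently large constants. Apply Theorem 2, then Lemma 3, then Lemma 1. On average, the resulting strategy meets the bound with $\varepsilon/2$ in place of $\varepsilon$.

Expected utilities lie in $[0,1]$, so a run falls short of this average by at most $\varepsilon/4$ with probability $\Omega(\varepsilon)$. Make $O(1/\varepsilon)$ independent runs. Estimate the value of each strategy within $\varepsilon/8$ by simulation, and keep the best. ∎

For both classes in Section 2.2, with $K$ and $c$ fixed, a small $\rho$ gives $\alpha_\Gamma\mathrm{MEU}-\varepsilon$ for any fixed $\varepsilon$. For finite families of tables, we get the exact threshold.

**Corollary 1** *Let $\Gamma$ be a finite family of rational tables, none identically zero. Fix $K$ and $\varepsilon>0$. Consider the $\Gamma$-diagrams in which each term has at most $K$ chance ancestors.*

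1. *A strategy with expected utility at least $(\alpha_\Gamma-\varepsilon)\,\mathrm{MEU}$ can be found and executed in randomized polynomial time.*
2. *Assuming the Unique Games Conjecture, the same is impossible with the factor $\alpha_\Gamma+\varepsilon$, unless NP ⊆ BPP.*

*Proof:* Uniformly random decisions earn at least a positive constant that depends only on $\Gamma$. So the additive errors in Theorem 3 can be absorbed in the factor, which gives part 1.

For part 2, take a $\Gamma$-instance with $\mathrm{opt}=a$, $\mathrm{sdp}=a'$ and $a/a'<\alpha_\Gamma+\varepsilon/2$. Raghavendra (2008) shows under the conjecture that, for every $\eta>0$, it is NP-hard to distinguish $\Gamma$-instances with $\mathrm{opt}\ge a'-\eta$ from those with $\mathrm{opt}\le a+\eta$. These instances are diagrams without chance variables. ∎

If the chance variables are independent fair coins, as in the games against nature of Papadimitriou (1985), then $\Gamma$ may also contain the zero table. Delete the terms that vanish in every scenario and rescale the weights. Each remaining table is nonzero with probability at least $2^{-K}$, and the same proof applies.

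For equalities and disequalities between binary decisions, $\alpha_\Gamma>0.878$ (Goemans and Williamson, 1995). This gives the example in the introduction.

Restriction (R1) cannot simply be dropped.

**Proposition 1** *Consider diagrams that need not satisfy (R1), with binary decisions and a single utility term whose ancestors are one decision and one chance variable. Unless NP ⊆ BPP, no strategy found and executed in randomized polynomial time always earns $(15/16+\varepsilon)\,\mathrm{MEU}$, for any fixed $\varepsilon>0$.*

*Proof:* Take a satisfiable formula with three literals per clause, and let the first decisions assign its variables. An unobserved chance variable holds a uniformly random clause and a fair bit.

After the assignment is made, there is one observation for each variable of the formula. It shows the bit if that variable's literal occurs in the hidden clause and is satisfied. Otherwise it is blank. The last decision guesses the bit, and the utility is 1 for a correct guess.

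An assignment that satisfies a fraction $p$ of the clauses earns at most $(1+p)/2$, and $\mathrm{MEU}=1$. A strategy earning $15/16+\varepsilon$ therefore satisfies a fraction $7/8+2\varepsilon$ of the clauses in expectation. Finding such assignments is NP-hard (Håstad, 2001). ∎

For tables on one decision $\alpha_\Gamma=1$, so under (R1) Theorem 3 would come within any fixed $\varepsilon$ of MEU.

## 6 CONCLUSION

For diagrams that satisfy (R1), have bounded decision domains, and have boundedly many ancestors per term, the semidefinite ratio of the deterministic problem can be attained in polynomial time, up to any fixed additive error. Neither the treewidth nor the number of stages affects the exponent. The algorithm replaces the backward pass through a strong junction tree by a constant number of forward sweeps over potentials of polynomial size.

The exponent is $O(dT)$, which is polynomial in $1/\varepsilon$ and $1/\rho$, and the rounding contributes a very large constant. We make no claim that the algorithm is practical in this form.

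Our guarantee deteriorates when $\mathrm{ns}(\rho)$ is large, for instance when a table depends on the parity of many observations. We do not know whether the factor $\alpha_\Gamma$ can be attained in polynomial time for such diagrams.
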